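\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\si}{\;\mbox{\tt :-}\;}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\hg}{\mathit{ht}}

\title{Justifications without Assumptions:\\
A Dichotomy for Answer Set Encodings of\\ Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{off-line justification} explains an answer set starting from an \emph{assumption}, a set of atoms whose falsity is left unexplained. This paper asks how many atoms a \emph{problem} forces us to assume, however it is encoded. We answer the question for constraint satisfaction problems over a fixed finite template with at least two values. Encodings are function-free normal programs with no built-in order on the input. If the template has symmetric polymorphisms of all arities (equivalently, if the basic linear programming relaxation decides the problem), then some encoding justifies a solution of every satisfiable instance with no assumed atom. One atom suffices when answer sets must be in bijection with solutions. For all other templates, every encoding has satisfiable instances with $n$ variables on which every answer set needs $\Omega(n)$ assumed atoms. The positive half rests on a definability theorem: for templates of the first kind, a solution can be defined in fixed-point logic, without order and without counting.
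\end{abstract}

\section{Introduction}

In \emph{answer set programming (ASP)}, a problem is described by a program, an instance by facts, and solutions are read from the answer sets~\cite{GL88}. Pontelli, Son, and Elkhatib~\cite{PSE09} proposed to explain an answer set by means of \emph{off-line justifications}. These are graphs that trace the value of an atom back to facts, to atoms that cannot be derived, and to atoms that are \emph{assumed} false. The assumed atoms must be enough for the well-founded semantics to rebuild the whole answer set. They are the part that the user has to accept without a reason, and recent systems try to minimize their number~\cite{ATSB23}. This number, however, depends on how the program is written.

\begin{example}\label{ex:col}
The following program computes the 2-colorings of a graph whose edge relation is symmetric.
\[\begin{array}{lcl}
\pr{red}(X) &\si& \pr{vertex}(X),\ \naf \pr{blue}(X).\\
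\pr{blue}(X) &\si& \pr{vertex}(X),\ \naf \pr{red}(X).\\
\pr{fail} &\si& \pr{edge}(X,Y),\ \pr{red}(X),\ \pr{red}(Y),\ \naf\pr{fail}.\\
\pr{fail} &\si& \pr{edge}(X,Y),\ \pr{blue}(X),\ \pr{blue}(Y),\ \naf\pr{fail}.
\end{array}\]
Each answer set needs one assumed atom per vertex. Let us add the rules
\[\pr{red}(Y)\si\pr{edge}(X,Y),\ \pr{blue}(X).\qquad
\pr{blue}(Y)\si\pr{edge}(X,Y),\ \pr{red}(X).\]
The answer sets do not change, but one assumed atom per connected component is now enough. \qed
\end{example}

Thus some assumptions are a defect of the encoding, while others may belong to the problem. This leads to the question studied in this paper:
\begin{quote}
\emph{How many atoms must be assumed in order to justify a solution, if we are free to choose the encoding?}
\end{quote}

We answer it for all \emph{constraint satisfaction problems (CSPs)} over a fixed finite template, in the language of function-free normal programs. Symmetry is one obstacle. No rule can tell the two ends of an isolated edge apart, so every such edge needs an assumption that mentions it. One would expect a second obstacle, namely the weakness of the well-founded semantics, which cannot even count the elements of its input. The next problem looks like a candidate.

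\begin{example}\label{ex:sign}
Variables range over $\{-1,0,1\}$, and each constraint has one of the forms
\[x+y+z\ge 1,\qquad x+y+z\le -1.\]
This problem is not decided by arc consistency (see~\cite{KS16}). It can be solved by finding a solution in the real interval $[-1,1]$ and replacing each value by its sign. Indeed, if three numbers of this interval have sum at least $1$, then one of them is positive, and if one is negative then the other two are positive. The method needs arithmetic, which is not available to a normal program on an unordered input. \qed
\end{example}

Our main result (Theorem~\ref{thm:main}) shows that the second obstacle never arises. If every satisfiable instance has a solution that respects the symmetries of the instance, then the well-founded model of a single program finds a solution, and nothing has to be assumed. This happens exactly for the CSPs decided by the basic linear programming relaxation, including that of Example~\ref{ex:sign}. For all other CSPs, every encoding needs linearly many assumed atoms in the worst case. No intermediate growth rate occurs.

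The lower bound is a short symmetry argument. The work lies in the construction of the program (Theorem~\ref{thm:def}), where the probabilities that a linear program would assign to events are replaced by the \emph{heights} of these events under inclusion. All proofs are in the appendix.

\section{Background}

\subsection{Logic Programs and Assumptions}

A \emph{program} is a finite set of function-free rules
\[h\si a_1,\dots,a_k,\naf b_1,\dots,\naf b_l,\]
identified with the set of its ground instances. Bodies may use $=$ and $\ne$, but there is no built-in order on constants. We use the answer set semantics~\cite{GL88} and write $WF_P$ for the well-founded model of $P$~\cite{VRS91}. An answer set is viewed as a complete interpretation. If $WF_P$ is complete, then it is the only answer set of $P$.

The following notions come from~\cite{PSE09}. The \emph{negative reduct} $NR(P,U)$ is obtained from $P$ by deleting the ground rules with head in $U$. For an answer set $M$, the set ${\cal TA}_P(M)$ consists of the atoms that occur negated in $P$, are false in $M$, and are undefined in $WF_P$. An \emph{assumption} w.r.t.\ $M$ is a set $U$ such that
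\[U\subseteq{\cal TA}_P(M)\qquad\mbox{and}\qquad WF_{NR(P,U)}=M.\]
Every answer set has an assumption~\cite[Proposition~1]{PSE09}. If $\emptyset$ is an assumption, then every atom has an off-line justification with no assumed atom and no negative cycle~\cite[Section~4]{PSE09}. We will not need the definition of the graphs themselves.

\subsection{Constraint Satisfaction Problems}

A \emph{template} $\B$ is a finite non-empty set $B$ with finitely many relations of positive arity. An \emph{instance} $I$ consists of a finite non-empty set $V$ of variables and a set of constraints $R(x_1,\dots,x_k)$, where $R$ is a relation of $\B$. A \emph{solution} is a map $h:V\to B$ that satisfies all constraints. An \emph{automorphism} of $I$ is a permutation of $V$ that preserves the set of constraints.

A \emph{polymorphism} is an operation $f:B^t\to B$ under which every relation of $\B$ is closed, when $f$ is applied coordinatewise. It is \emph{symmetric} if its value does not depend on the order of its arguments, and \emph{idempotent} if $f(b,\dots,b)=b$ for all $b$. A template has symmetric polymorphisms of all arities iff its CSP is decided by the basic linear programming relaxation~\cite{KOTYZ12}. In Example~\ref{ex:sign} one can take $f(b_1,\dots,b_t)=\mathrm{sgn}(b_1+\dots+b_t)$.

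An \emph{algebra} is a set with a family of operations. A \emph{subuniverse} is a non-empty subset closed under the operations, and a \emph{congruence} is an equivalence relation closed under them. A relation $R\subseteq Q^N$ is \emph{subdirect} if its projection on each coordinate is $Q$. We write $R_{ij}$ for its projection on coordinates $i$ and $j$. For $W\subseteq Q$ we put
\[W+R_{ij}=\{b\mid (a,b)\in R_{ij}\mbox{ for some }a\in W\}.\]

A template has \emph{bounded width} if its unsatisfiable instances are recognized by a definite (Datalog) program. The first fact below is a special case of the characterization of bounded width by weak near-unanimity operations.

\begin{fact}[\cite{BK14,MM08}]\label{f:bw}
A template that contains all singleton unary relations and has idempotent symmetric polymorphisms of all arities has bounded width.
\end{fact}

Consider an instance in which no constraint repeats a variable. A \emph{walk} is a sequence $x_0,c_1,x_1,\dots,c_\ell,x_\ell$ in which the variables $x_{i-1}$ and $x_i$ occur in the constraint $c_i$. Values $a_0,\dots,a_\ell$ \emph{follow} the walk if, for each $i$, some tuple allowed by $c_i$ gives $a_{i-1}$ to $x_{i-1}$ and $a_i$ to $x_i$. We need Kozik's theorem on singleton linear arc consistency in the following special case.

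\begin{fact}[{\cite[Theorem~3.3 and Section~5.1]{Koz16}}]\label{f:slac}
Let a template of bounded width contain all singleton unary relations. Take an instance as above whose constraints all use subdirect relations. Suppose that, for every walk with $x_0=x_\ell$ and every value $a$, the walk is followed by a sequence with $a_0=a_\ell=a$. Then the instance has a solution.
\end{fact}

A \emph{cycle} of a hypergraph is a cycle in its vertex--edge incidence graph.

\begin{fact}[\cite{EH66}]\label{f:eh}
For all $N\ge2$, $q$, and $L$, there is a finite $N$-uniform hypergraph in which every cycle passes through more than $L$ edges and every coloring of the vertices with $q$ colors leaves some edge monochromatic.
\end{fact}

\subsection{Fixed-Point Logic}

We view an instance both as a relational structure with universe $V$ and as a set of facts, consisting of its constraints and of $\pr{var}(x)$ for $x\in V$. \emph{Inflationary fixed-point logic} (IFP) extends first-order logic with inductions that only add tuples. Inductions may be nested and simultaneous. On finite structures, IFP is as expressive as least fixed-point logic~\cite{GS86,EF99}. The latter is captured by the well-founded semantics~\cite{VG93}, even when the well-founded model is required to be complete~\cite{FKL97}. Together these results give the following.

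\begin{fact}\label{f:total}
For every IFP formula $\varphi(x)$ there is a program $P$, with a unary predicate $\pr{q}$, such that for every instance $I$ the model $WF_{P\cup I}$ is complete and its true $\pr{q}$-atoms are the atoms $\pr{q}(x)$ with $I\models\varphi(x)$.
\end{fact}

We take such programs to be range-restricted, so that several of them can be combined after renaming their auxiliary predicates.

\section{Encodings and Their Assumptions}

Let us fix a template $\B$ with $|B|\ge2$. Programs will not have $\pr{var}$ or the relations of $\B$ in their heads. The variables of an instance are constants that do not occur in the program.

\begin{definition}[Encoding]
An \emph{encoding} of $\B$ is a program $P$, with a unary predicate $\pr{val}_b$ for each $b\in B$, such that for every instance $I$:
\begin{itemize}
\item if $I$ is satisfiable, then $P\cup I$ has an answer set;
\item every answer set of $P\cup I$ \emph{displays} a solution $h$, i.e., for $x\in V$ it makes $\pr{val}_b(x)$ true iff $b=h(x)$.
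\end{itemize}
The encoding is \emph{faithful} if each solution is displayed by exactly one answer set.
\end{definition}

An encoding may use any number of auxiliary predicates, of any arity.

\begin{definition}[Assumption Cost]
For a satisfiable instance $I$, let $\alpha_P(I)$ be the least size of an assumption w.r.t.\ any answer set of $P\cup I$. The \emph{assumption cost} $\alpha_P(n)$ is the maximum of $\alpha_P(I)$ over the satisfiable instances with $n$ variables.
\end{definition}

Thus we charge only for the solution that is cheapest to justify. Every template has the following guess-and-check encoding $P_{gc}$:
\begin{align}
\pr{out}_b(X)&\si \pr{var}(X),\ \naf\pr{out}_c(X). \label{g1}\\
\pr{val}_b(X)&\si \pr{var}(X),\ \naf\pr{out}_b(X). \label{g2}\\
\pr{fail}&\si R(X_1,\dots,X_k),\ \pr{val}_{b_1}(X_1),\dots,\pr{val}_{b_k}(X_k),\ \naf\pr{fail}. \label{g3}
\end{align}
There is a rule (\ref{g1}) for all $b\ne c$, a rule (\ref{g2}) for each $b$, and a rule (\ref{g3}) for each relation $R$ and each tuple $(b_1,\dots,b_k)\notin R$.

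\begin{proposition}\label{p:gc}
$P_{gc}$ is a faithful encoding, and each of its answer sets on an instance with $n$ variables has an assumption of size $n$.
\end{proposition}

In the absence of some symmetric polymorphism, this can be improved only by a constant factor.

\begin{proposition}\label{p:low}
Suppose that $\B$ has no symmetric polymorphism of arity $t$. If $P$ is an encoding whose predicates have arity at most $r$, then
\[\alpha_P(n)\ \ge\ \frac1r\left\lfloor\frac{n}{|B|^t}\right\rfloor .\]
\end{proposition}

We can now state the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\B$ be a template with $|B|\ge 2$.
\begin{enumerate}
\item If $\B$ has symmetric polymorphisms of all arities, then it has an encoding with $\alpha_P(n)=0$ for all $n$, and a faithful encoding with $\alpha_P(n)=1$ for all $n$.
\item Otherwise, every encoding of $\B$ has $\alpha_P(n)=\Omega(n)$, and some faithful encoding has $\alpha_P(n)\le n$.
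\end{enumerate}
\end{theorem}

The value $1$ is optimal for faithful encodings, since a program with two answer sets has an incomplete well-founded model. The second item is given by Propositions~\ref{p:gc} and~\ref{p:low}. The next two sections develop the first.

\section{Canonical Solutions}

Throughout this section $\B$ has symmetric polymorphisms of all arities, except in the statement of Theorem~\ref{thm:def}. We wish to select one solution of each satisfiable instance, using only the structure of the instance.

Let $\C$ be a smallest induced substructure of $\B$ to which $\B$ has a homomorphism $\rho$. An instance has a solution in $\B$ iff it has one in $\C$, and every endomorphism of $\C$ is an automorphism. If $f$ is a symmetric polymorphism of $\B$, then $f'=\rho\circ f$ restricts to one of $\C$. The map $e(a)=f'(a,\dots,a)$ is an automorphism, so $e^{-1}\circ f'$ is an idempotent symmetric polymorphism of $\C$. We fix such an operation $s_t$ for each arity $t$, and we let
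\[\mathbb A=(C;s_1,s_2,\dots).\]

\subsection{Events and Heights}

Let $S$ be a subuniverse of $\mathbb A^V$, to be thought of as the set of solutions still under consideration.

\begin{definition}[Height and Profile]
For $x\in V$ and $Z\subseteq C$, the set
\[[x\in Z]=\{h\in S\mid h(x)\in Z\}\]
is an \emph{event}. The \emph{height} $\hg(E)$ of an event $E$ is the largest $\ell$ for which there is a chain of events $\emptyset=E_0\subsetneq\dots\subsetneq E_\ell=E$. The \emph{profile} of $x$ is the function $\pi_x(Z)=\hg([x\in Z])$.
\end{definition}

The profile determines the \emph{domain} $D_x=\{h(x)\mid h\in S\}$, since $b\in D_x$ iff $\pi_x(\{b\})>0$. We say that $x$ is \emph{open} if $|D_x|\ge2$.

Heights are not additive, and they cannot be averaged. They share one property with probabilities: an event properly contained in another has a smaller value. Unlike probabilities, they can be compared by an induction that does not count.

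\begin{example}
In the template of Example~\ref{ex:sign}, let $S$ be the set of solutions of
\[x_1+x_2+x_3\ge1,\qquad y_1+y_2+y_3\le-1.\]
All six variables have domain $\{-1,0,1\}$, and no single value suits all of them. The event $[x_1\in\{-1\}]$ has height $1$. It is properly contained in $[x_2\in\{1\}]$, which thus has height at least $2$. For the $y_i$ the roles of $1$ and $-1$ are exchanged. Hence the $x_i$ share one profile and the $y_i$ share another. Each of these two classes can be given a single value. \qed
\end{example}

\subsection{Restricting a Class of Variables}

The example reflects a general phenomenon: open variables with the same profile can always be restricted \emph{together}. Along a binary projection of $S$, the height of an event cannot decrease. After passing to a suitable quotient of the domain, each projection is either a bijection or strictly increases the height of every non-trivial event. The first lemma deals with projections of the second kind.

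\begin{definition}[Expanding Relation]
A subdirect relation $R\subseteq Q^N$ is \emph{expanding} if there is a function $w:2^Q\to\mathbb N$ such that $w(W+R_{ij})>w(W)$ whenever $i\ne j$ and $\emptyset\ne W\subsetneq Q$.
\end{definition}

\begin{lemma}\label{l:const}
Let $\mathbb Q$ be a finite algebra with idempotent symmetric operations of all arities. Every expanding subuniverse of $\mathbb Q^N$ contains a constant tuple.
\end{lemma}

The bijections are dealt with by finding a value that all of them fix.

\begin{lemma}\label{l:prog}
Let $S$ be a subuniverse of $\mathbb A^V$, and let $X$ be a non-empty set of open variables with the same profile, hence with the same domain $D$. Then there are a subuniverse $D'\subsetneq D$ of $\mathbb A$ and an $h\in S$ such that $h(X)\subseteq D'$.
\end{lemma}

\subsection{The Computation}\label{s:comp}

We fix, once and for all, an enumeration of the subsets of $C$. It orders the profiles lexicographically.

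The computation keeps a subuniverse $L_x$ of $\mathbb A$ for each variable $x$, initially $L_x=C$. Let $S$ be the set of solutions $h$ with $h(x)\in L_x$ for all $x$. If $S$ is not empty, then it is a subuniverse of $\mathbb A^V$. The following round is repeated as long as some variable is open.
\begin{enumerate}
\item Let $X$ be the set of open variables whose profile is least, and let $D$ be their domain.
\item Let $D'$ be the first subuniverse of $\mathbb A$ properly contained in $D$ such that $h(X)\subseteq D'$ for some $h\in S$.
\item Set $L_x:=D'$ for all $x\in X$.
\end{enumerate}
Events and profiles always refer to the current $S$. The second step is possible by Lemma~\ref{l:prog}. Each round shrinks some $L_x$ and keeps $S$ non-empty. Hence, on a satisfiable instance, the computation stops after at most $|C|\,|V|$ rounds with $S=\{h_0\}$. We call $h_0$ the \emph{canonical solution}. The whole computation can be expressed in IFP, which gives the main implication of the next theorem.

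\begin{theorem}[Definability]\label{thm:def}
For any template $\B$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\B$ has symmetric polymorphisms of all arities.
\item[(ii)] Every satisfiable instance has a solution $h$ with $h\circ\sigma=h$ for all automorphisms $\sigma$ of the instance.
\item[(iii)] There are IFP formulas $\varphi_b(x)$, for $b\in B$, with the following property. On every satisfiable instance they define the sets $h^{-1}(b)$ of some solution $h$, and on every unsatisfiable instance they define empty sets.
\end{enumerate}
\end{theorem}

\section{Assumption-Free Encodings}

\subsection{The Programs}

Suppose again that $\B$ has symmetric polymorphisms of all arities. By Theorem~\ref{thm:def} and Fact~\ref{f:total}, there is a program $P_{can}$ whose well-founded model is complete on every instance, and in which $\pr{can}_b(x)$ is true iff the instance is satisfiable and $h_0(x)=b$. We choose its auxiliary predicates to be new.

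Let $B=\{b_1,\dots,b_d\}$. The program $P_0$ consists of $P_{can}$ and the rules
\begin{align}
\pr{val}_b(X)&\si\pr{can}_b(X).\qquad(b\in B)\label{z1}\\
\pr{fail}&\si\pr{var}(X),\ \naf\pr{can}_{b_1}(X),\dots,\naf\pr{can}_{b_d}(X),\ \naf\pr{fail}.\label{z2}
\end{align}
The program $P_1$ consists of $P_{can}$, $P_{gc}$, and the rules
\begin{align}
\pr{out}_b(X)&\si\pr{can}_c(X),\ \naf\pr{other}.\qquad(b\ne c)\label{o1}\\
\pr{other}&\si\pr{can}_b(X),\ \pr{out}_b(X).\qquad(b\in B)\label{o2}
\end{align}
The atom $\pr{other}$ says that the displayed solution is not the canonical one.

\begin{proposition}\label{p:up}
$P_0$ is an encoding and $P_1$ is a faithful encoding. On every satisfiable instance, the answer set that displays $h_0$ has the assumption $\emptyset$ in $P_0$ and the assumption $\{\pr{other}\}$ in $P_1$.
\end{proposition}

This completes Theorem~\ref{thm:main}.

\begin{example}
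The problem of Example~\ref{ex:sign} has an encoding of cost $0$.

A symmetric binary operation on $\{0,1\}$ generates a constant, conjunction, or disjunction, and each of these yields symmetric operations of all arities. Hence a Boolean CSP has an encoding of cost $0$ iff its relations are all closed under one of these operations. Horn satisfiability has such an encoding, while every encoding of 2-SAT has cost $\Omega(n)$.

For graph $q$-coloring with $q\ge 2$, a binary polymorphism must satisfy $f(a,b)\ne f(b,a)$ for distinct colors $a,b$. Hence every encoding has cost $\Omega(n)$. \qed
\end{example}

\subsection{Discussion}

\paragraph{Hiding the solution.}
Let us call $P$ a \emph{test} for $\B$ if $P\cup I$ has an answer set exactly when $I$ is satisfiable, and define $\alpha_P$ as before. For tests the dividing line is different. It follows readily from known inexpressibility results.

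\begin{proposition}\label{p:test}
If $\B$ has bounded width, then some test for $\B$ has $\alpha_P(n)=0$ for all $n$. Otherwise, every test for $\B$ has $\alpha_P(n)=\Omega(n)$.
\end{proposition}

Thus, for 2-SAT, satisfiability can be justified without assumptions although a solution cannot. For 3-coloring, neither can.

\paragraph{Language extensions.}
The proof of Proposition~\ref{p:low} uses only that the answer set is rebuilt from the program and the assumed atoms by a method that is invariant under renaming of constants. Counting aggregates, for example, would not help. A built-in order on constants does invalidate the lower bound: in Example~\ref{ex:col}, one could color the least vertex of each component red. The justification would then depend on the names of the vertices.

\section{Related Work}

\subsection{Justifications and Assumptions}

Assumptions and minimal assumptions were introduced in~\cite{PSE09}. Later approaches to explanation in ASP are surveyed in~\cite{FS19,EGS26}. The system of Alviano et al.~\cite{ATSB23} computes assumption sets of minimum size, using inference rules that differ from those of the well-founded semantics. In these works the program is given. We are not aware of earlier bounds on assumptions that hold for all encodings of a problem.

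\subsection{Symmetry and Definability in Constraint Satisfaction}

The closest result is due to Butti and Dalmau~\cite[Theorem~3.3]{BD21}. They show that a template has symmetric polymorphisms of all arities iff every satisfiable instance has a solution that is constant on variables with the same iterated degree. They use this to solve CSPs in anonymous networks. The equivalence of (i) and (ii) in Theorem~\ref{thm:def} follows from their work, and our lower bound uses the same indicator instance as their proof. Their construction relies on degrees and on linear programming, and so on counting, which IFP lacks. The new part of Theorem~\ref{thm:def} is (iii), which shows that counting can be removed. For templates decided by arc consistency, (iii) is an easy consequence of~\cite{FV98,DP99}. Example~\ref{ex:sign} lies outside that class.

Our proof borrows several ideas. Ordering statements about variables by implication is familiar from 2-SAT~\cite{APT79} and from the work of Barto and Kozik on bounded width~\cite{BK14}. Brady and Mui~\cite{BM21} discuss links between linear programming and weak forms of consistency, and Brady has suggested, under the name of \emph{vague solutions}, replacing probabilities by orderings. The relation between symmetric operations and fixed points of automorphisms was studied by Carvalho and Krokhin~\cite{CK16}. The passage to instances without short cycles is a standard device~\cite{FV98}. The deep result on which Lemma~\ref{l:const} depends is Kozik's theorem~\cite{Koz16}.

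\section{Conclusion}

We have determined, up to a constant factor, how many atoms must be assumed to justify some solution of a finite-template CSP, over all function-free normal encodings without built-in order. The number is zero (one, for faithful encodings) if the basic linear programming relaxation decides the problem, and linear in the worst case otherwise.

Several questions remain. Our program $P_{can}$ is obtained through general translations and is not meant to be practical. We do not know whether it can always be chosen stratified. Our lower bounds use instances with many components, and Example~\ref{ex:col} shows that the classification for connected instances must be different.

\section*{Appendix: Proofs}

We use three standard properties of programs. Answer sets can be computed along a splitting~\cite{LT94}. In the absence of positive cycles, they are the supported models~\cite{Fag94}. Finally, the well-founded value of an atom is determined by the rules on which it depends, so the atom is undefined if these rules have answer sets that disagree on it.

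\subsection*{Proof of Proposition \ref{p:gc}.}

Consider the rules (\ref{g1}) together with $I$. In an answer set, $\pr{out}_b(x)$ is true iff $\pr{out}_c(x)$ is false for some $c\ne b$. This condition holds for all $b$ iff exactly one of the atoms $\pr{out}_b(x)$ is false. Hence these answer sets correspond to the maps $h:V\to B$, the false atoms being $\pr{out}_{h(x)}(x)$. The rules (\ref{g2}) add the atoms $\pr{val}_{h(x)}(x)$, and the rules (\ref{g3}) eliminate exactly the maps that violate a constraint. So $P_{gc}$ is a faithful encoding.

Let $M$ display $h$, and let $U=\{\pr{out}_{h(x)}(x)\mid x\in V\}$. These atoms occur negated and are false in $M$. They are undefined in the well-founded model, because $|B|\ge2$ and so the rules (\ref{g1}) have answer sets giving them either value.

In the well-founded model of the negative reduct, the atoms of $U$ are false. Then the other atoms $\pr{out}_b(x)$ are true, and the $\pr{val}$-atoms take their values in $M$. Since $h$ is a solution, each ground rule (\ref{g3}) has a false positive body atom, so $\pr{fail}$ is false. This model is $M$. \qed

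\subsection*{Proof of Proposition \ref{p:low}.}

Let $J_t$ be the instance with variable set $B^t$ that has the constraint $R(u_1,\dots,u_k)$ whenever
\[(u_1[j],\dots,u_k[j])\in R\quad\mbox{for all }j=1,\dots,t.\]
Its solutions are the polymorphisms of arity $t$. Projections are polymorphisms, so $J_t$ is satisfiable. Every permutation of the $t$ coordinates is an automorphism of $J_t$.

Let $m=\lfloor n/|B|^t\rfloor$. Let $I$ consist of $m$ disjoint copies of $J_t$, together with unconstrained variables that bring the total to $n$. Then $I$ is satisfiable. Suppose that an answer set $M$ of $P\cup I$ has an assumption $U$ with $r|U|<m$. Then some copy of $J_t$ has no variable occurring in $U$.

Permute the coordinates in that copy and fix all other constants. This renaming maps the ground program $P\cup I$ onto itself and fixes $U$. It therefore preserves $NR(P\cup I,U)$ and its well-founded model, which is $M$. So the solution displayed by $M$, restricted to that copy, is a symmetric polymorphism of arity $t$. This is a contradiction. \qed

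\subsection*{Proof of Lemma \ref{l:const}.}

Let $R\subseteq Q^N$ be an expanding subuniverse, with function $w$. The case $N=1$ is trivial, so let $N\ge2$. Put $L=2^{|Q|}$.

Start from a non-empty subset of $Q$ and repeatedly take its image under projections $R_{ij}$ with $i\ne j$. As $R$ is subdirect, all the sets obtained are non-empty, and the image of $Q$ is $Q$. Until $Q$ is reached, $w$ strictly increases, so no set is repeated. Hence
\begin{equation}\label{full}
\mbox{after $L$ or more steps, the set obtained is $Q$.}
\end{equation}

The template on $Q$ whose relations are $R$ and all singletons is closed under the operations of $\mathbb Q$. By Fact~\ref{f:bw}, it has bounded width. Take the hypergraph given by Fact~\ref{f:eh} for $N$, $|Q|$, and $L$. Form an instance whose variables are its vertices, by imposing $R$ on each edge, listed in an arbitrary order.

We check the hypothesis of Fact~\ref{f:slac}. Take a walk with $x_0=x_\ell$ and a value $a$. A step with $x_{i-1}=x_i$ is followed by every pair of equal values, so we may delete such steps. Two cases remain.
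\begin{itemize}
\item {\bf Case 1:} $\ell\ge L$. By (\ref{full}), every value can be reached from $a$ along the walk. In particular, $a$ can.
\item {\bf Case 2:} $\ell<L$. The walk uses fewer than $L$ edges, so their incidence graph has no cycle. Give $x_0$ the value $a$ and traverse this tree away from $x_0$. Each new edge has exactly one vertex with a value, and since $R$ is subdirect, that value extends to a tuple of $R$. We obtain an assignment satisfying all constraints on the walk. Its values follow the walk from $a$ to $a$.
\end{itemize}
By Fact~\ref{f:slac} the instance has a solution. This is a coloring with $|Q|$ colors, so it is constant on some edge. Hence $R$ contains a constant tuple. \qed

\subsection*{Proof of Lemma \ref{l:prog}.}

Let $\pi$ be the common profile of the variables in $X$. The set $D$ is a projection of $S$, so it is a subuniverse of $\mathbb A$. Since $|D|\ge2$, the algebra on $D$ has a congruence $\theta$ that is maximal among those different from $D\times D$. Let $\mathbb Q$ be the quotient by $\theta$. It has at least two elements, and its only congruences are equality and $Q\times Q$. Its operations, still written $s_t$, are idempotent and symmetric. The relation
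\[R=\{(h(x)/\theta)_{x\in X}\mid h\in S\}\]
is a subdirect subuniverse of $\mathbb Q^X$.

For $W\subseteq Q$, let $E_x(W)$ be the event $[x\in\bigcup W]$, and put $w(W)=\pi(\bigcup W)$. Then
\[w(W)=\hg(E_x(W))\quad\mbox{for every }x\in X.\]
This is the only use of the hypothesis that the profiles are equal. If $W\ne Q$, then $E_x(W)\subsetneq S=E_x(Q)$, so $w(W)<w(Q)$. Let $G$ be the group of automorphisms $g$ of $\mathbb Q$ that satisfy $w(gW)=w(W)$ for all $W$.

\medskip\noindent
{\bf Claim.} \emph{For $x,y\in X$, either $R_{xy}$ is the graph of an element of $G$, or $w(W+R_{xy})>w(W)$ for all $W$ with $\emptyset\ne W\subsetneq Q$.}

\smallskip
Suppose that the inequality fails for such a $W$, and let $W'=W+R_{xy}$. By definition $E_x(W)\subseteq E_y(W')$. A proper inclusion would increase the height, so the two events are equal. Therefore
\begin{equation}\label{split}
a\in W\iff b\in W'\qquad\mbox{for all }(a,b)\in R_{xy}.
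\end{equation}
As $R_{xy}$ is subdirect, $W'$ is also a non-empty proper subset of $Q$.

Relate $a$ to $a'$ if $(a,b),(a',b)\in R_{xy}$ for some $b$. This relation is reflexive, symmetric, and closed under the operations, so its transitive closure is a congruence. By (\ref{split}), $W$ is a union of classes of this congruence. The congruence is thus different from $Q\times Q$, and must be equality. So each $b$ is paired with exactly one $a$. By the same argument with $W'$, each $a$ is paired with exactly one $b$.

Hence $R_{xy}$ is the graph of a bijection $g$. This graph is a subuniverse, so $g$ is an automorphism. For every $T\subseteq Q$ we have $E_x(T)=E_y(gT)$, and so $w(T)=w(gT)$. Thus $g\in G$, which proves the claim.

\medskip
Write $x\sim y$ if $R_{xy}$ is the graph of an element of $G$. This is an equivalence relation on $X$. Choose representatives $x_1,\dots,x_m$ of its classes, and let $R'\subseteq Q^m$ be the projection of $R$ on them. By the claim, $R'$ is expanding with function $w$.

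Define a relation $R^*$ with coordinates $G\times\{1,\dots,m\}$ by
\[(a_{g,i})_{g,i}\in R^*\iff \bigl(g(a_{g,1}),\dots,g(a_{g,m})\bigr)\in R'\mbox{ for all }g\in G.\]
It is a product of copies of $R'$, each transformed by an automorphism. Hence it is a subdirect subuniverse. Let $\emptyset\ne W\subsetneq Q$, and consider the projection of $R^*$ on two distinct coordinates.
\begin{itemize}
\item For $(g,i)$ and $(g,j)$ with $i\ne j$, the image of $W$ is $g^{-1}(gW+R'_{ij})$. Since $g$ preserves $w$, this set has a larger value of $w$ than $W$.
\item For $(g,i)$ and $(g',j)$ with $g\ne g'$, the image of $W$ is $Q$, and $w(Q)>w(W)$.
\end{itemize}
So $R^*$ is expanding. By Lemma~\ref{l:const} it contains a constant tuple, with some value $a$. This means that
\[(g(a),\dots,g(a))\in R'\quad\mbox{for all }g\in G.\]
Applying $s_{|G|}$ to these $|G|$ tuples gives $(o,\dots,o)\in R'$, where
\[o=s_{|G|}\bigl(g(a):g\in G\bigr).\]
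Every $f\in G$ commutes with $s_{|G|}$ and permutes the arguments of this expression. Since $s_{|G|}$ is symmetric, $f(o)=o$.

Choose $h\in S$ with $h(x_i)/\theta=o$ for all $i$. For each $y\in X$ there is an $i$ such that $R_{x_iy}$ is the graph of some $f\in G$. Then $h(y)/\theta=f(o)=o$. Let $D'$ be the $\theta$-class $o$. It is a subuniverse because the operations are idempotent, and it is properly contained in $D$ because $|Q|\ge2$. We have $h(X)\subseteq D'$. \qed

\subsection*{Proof of Theorem \ref{thm:def}.}

(iii) implies (ii), because definable sets are invariant under automorphisms. Applying (ii) to the instance $J_t$ from the proof of Proposition~\ref{p:low} gives a symmetric polymorphism of arity $t$, so (ii) implies (i).

Assume (i). We express the computation of Section~\ref{s:comp} in IFP. Its state is stored in unary relations $\mathit{Out}_b$, for $b\in C$, with
\[L_x=\{b\in C\mid x\notin \mathit{Out}_b\}.\]
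These relations are initially empty. Subsets of $C$ range over a fixed finite set, so quantification over them is a finite conjunction or disjunction.

\smallskip\noindent
{\bf Satisfiability.}
Let $\C^+$ be $\C$ with all subuniverses of $\mathbb A$ added as unary relations. These include the singletons. The operations $s_t$ are polymorphisms of $\C^+$, so by Fact~\ref{f:bw} satisfiability over $\C^+$ is expressed by an IFP sentence. In this sentence we may substitute formulas for the new unary relations. We impose $L_v$ on each variable $v$, together with further definable unary constraints. This gives IFP formulas, in the instance and the current state, for the statements
\begin{enumerate}
\item[(a)] some $h\in S$ has $h(x)=a$ and $h(y)=b$;
\item[(b)] some $h\in S$ has $h(X)\subseteq D'$.
\end{enumerate}
Here $x,y$ are free variables, $a,b\in C$ are fixed, $X$ is any definable set, and $D'$ is a fixed subuniverse.

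\smallskip\noindent
{\bf Inclusion.}
We represent an event by a pair $(x,Z)$. We have $[x\in Z]\subseteq[y\in Z']$ iff (a) fails for all $a\in Z$ and $b\in C\setminus Z'$. Hence proper inclusion of the represented events, written $\prec$, is definable. Taking $x=y$ in (a) defines the domains, and hence the set of open variables.

\smallskip\noindent
{\bf Heights.}
Consider the recursion
\[T(e,e')\iff\forall d\,\bigl(d\prec e\rightarrow\exists d'\,(d'\prec e'\wedge T(d,d'))\bigr)\]
on such pairs. It is a simultaneous induction, with one binary relation for each two subsets of $C$. It is positive in $T$, so its inflationary and least fixed points coincide.

We show by induction on $\hg(e)$ that, in this fixed point, $T(e,e')$ holds iff $\hg(e)\le\hg(e')$. If $\hg(e)=0$, both statements are true. Otherwise, the largest height of a $d\prec e$ is $\hg(e)-1$. By the inductive hypothesis, the right-hand side then says that some $d'\prec e'$ has height at least $\hg(e)-1$. This is equivalent to $\hg(e')\ge\hg(e)$.

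\smallskip\noindent
{\bf Rounds.}
The lexicographic comparison of two profiles is a Boolean combination of a fixed number of comparisons of heights. So the set $X$ of the first step is definable. By (b), for each subuniverse $D'$ there is a sentence saying that $D'$ is the one selected in the second step. Since $D'\subsetneq D\subseteq L_x$ for $x\in X$, the third step amounts to adding $X$ to $\mathit{Out}_b$ for all $b\notin D'$. If no variable is open, nothing is added.

Thus the computation is a simultaneous inflationary induction on the relations $\mathit{Out}_b$. For $b\in C$, let $\varphi_b(x)$ say that, in the final state, some $h\in S$ has $h(x)=b$. For $b\in B\setminus C$, let $\varphi_b$ be false. On a satisfiable instance the final $S$ is $\{h_0\}$, and on an unsatisfiable instance $S$ is empty. This proves (iii). \qed

\subsection*{Proof of Proposition \ref{p:up}.}

In both programs, $P_{can}\cup I$ can be split off, and its well-founded model is complete. We may therefore treat the $\pr{can}$-atoms as given.

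If $I$ is unsatisfiable, all $\pr{can}$-atoms are false. Then rule (\ref{z2}) leaves $P_0\cup I$ without answer sets. In $P_1$, the rules (\ref{o1}) and (\ref{o2}) are inapplicable, and there is no answer set by Proposition~\ref{p:gc}.

Let $I$ be satisfiable. In $P_0$, each ground rule (\ref{z2}) has a false body literal, and the rules (\ref{z1}) display $h_0$. So the well-founded model is complete. It is the only answer set, and $\emptyset$ is an assumption.

For $P_1$, consider first the rules (\ref{g1}), (\ref{o1}), and (\ref{o2}). They have no positive cycles, so we determine their supported models.
\begin{itemize}
\item {\bf Case 1:} $\pr{other}$ is true. The rules (\ref{o1}) are inapplicable. As in the proof of Proposition~\ref{p:gc}, the $\pr{out}$-atoms describe an arbitrary map $h:V\to B$. The atom $\pr{other}$ is supported iff $h\ne h_0$.
\item {\bf Case 2:} $\pr{other}$ is false. The rules (\ref{o1}) make $\pr{out}_b(x)$ true for all $b\ne h_0(x)$. No rule for $\pr{out}_{h_0(x)}(x)$ is then applicable, so this atom is false. Hence no rule (\ref{o2}) is applicable. We obtain exactly one supported model, and it describes $h_0$.
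\end{itemize}
Each map $V\to B$ thus arises exactly once. The rules (\ref{g2}) and (\ref{g3}) display it and keep it iff it is a solution. So $P_1$ is a faithful encoding.

The atom $\pr{other}$ occurs negated and is false in the answer set $M_0$ that displays $h_0$. Since $|B|\ge2$, both cases above occur, so it is undefined in the well-founded model. In the well-founded model of $NR(P_1\cup I,\{\pr{other}\})$, the atom $\pr{other}$ is false. The deductions of Case~2 then determine all $\pr{out}$-atoms. The rules (\ref{g2}) determine the $\pr{val}$-atoms, and $\pr{fail}$ is false because $h_0$ is a solution. This model is $M_0$, so $\{\pr{other}\}$ is an assumption. \qed

\subsection*{Proof of Proposition \ref{p:test}.}

If $\B$ has bounded width, take a definite program that derives $\pr{goal}$ exactly on the unsatisfiable instances, and add $\pr{fail}\si\pr{goal},\naf\pr{fail}$. This is a test, and its well-founded model is complete on satisfiable instances.

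Otherwise, let $P$ be a test whose predicates have arity at most $r$. We view an instance $I$ and a set of atoms $U$ as one finite structure $(I,U)$. Its universe consists of $V$ and the constants of $P$, which are named. Besides the relations of $I$, it has the relation $\{\bar u\mid p(\bar u)\in U\}$ for each predicate $p$. By the alternating fixpoint construction~\cite{VG93}, there is an IFP sentence $\psi$ saying that
\[WF_{NR(P\cup I,U)}\mbox{ is complete and is an answer set of }P\cup I.\]
On finite structures, $\psi$ is equivalent to a sentence of the infinitary logic $L^k_{\infty\omega}$ for some $k$~\cite{EF99}.

For a template without bounded width, satisfiability is not definable in $L^k_{\infty\omega}$ for any $k$~\cite{ABD09,BK14}. So there are a satisfiable instance $J$ and an unsatisfiable instance $J'$ on which Duplicator wins the $k$-pebble game~\cite{EF99}. Let $J$ have $c$ variables and put $m=\lfloor n/c\rfloor$. Let $I$ consist of $m$ disjoint copies of $J$, together with unconstrained variables that bring the total to $n$.

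Suppose that an answer set of $P\cup I$ has an assumption $U$ with $r|U|<m$. Then $(I,U)\models\psi$, and some copy of $J$ has no variable occurring in $U$. Replace this copy by $J'$, obtaining an unsatisfiable instance $I'$. Duplicator wins the $k$-pebble game on $(I,U)$ and $(I',U)$, by using her strategy for $J$ and $J'$ on the replaced part and the identity elsewhere. Hence $(I',U)\models\psi$, and $P\cup I'$ has an answer set. This is a contradiction, so $\alpha_P(n)\ge\lfloor n/c\rfloor/r$. \qed

\end{document}
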